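\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Collusion and market transparency in a sequential search market: beyond unit demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Petrikaite (2016) and De Tullio and Puleio (2021) proved that, in a sequential search market with unit demand, the critical discount factor for grim-trigger collusion is U-shaped in the share of perfectly informed buyers, over the range where the reservation price binds. This work extends the result to the model of Stahl (1989), in which demand slopes downward. With $N$ firms, and reversion to the least profitable symmetric one-shot equilibrium, the U-shape holds whenever demand satisfies a curvature condition of order $(N-2)/(N-1)$. Unit, linear, exponential and logit demands satisfy it for every $N$. In a duopoly with regular demand the condition is also necessary for the U-shape to hold at all search costs, and for each $N\geq3$ its order cannot be lowered. Without it, even a smooth concave demand can produce arbitrarily many local minima. The first section describes the market and the earlier results. The second section contains the statements and the proofs, which rest on a change of variables that turns the gain from search into a convolution.
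\end{abstract}

\section{Introduction}

Petrikaite (2016) studies how the share of perfectly informed buyers affects a cartel in the repeated version of the search market of Janssen et al (2005), with full participation. For a duopoly she finds that the lowest discount factor at which grim-trigger strategies support the monopoly price first falls and then rises in that share. De Tullio and Puleio (2021, published in 2023) prove the same for any number of firms, and theirs is the most general result on this question that we know of. In both theorems each buyer purchases a single unit, so that the reservation price is given by an explicit formula which can be differentiated. In the original model of Stahl (1989) demand slopes downward, and the reservation price is only defined implicitly. This is the market considered here.

There are $N\geq2$ firms which sell a homogeneous good, and prices are measured net of their common constant marginal cost. Buyers have mass one. A share $\lambda\in(0,1)$ of them, the shoppers, see all prices. The others see one price for free and pay $s$ for each further quotation, searching sequentially with perfect recall. A buyer who trades at price $p$ purchases $D(p)$ units and yields the profit $R(p)=pD(p)$.

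Throughout, a \textit{demand} is a nonincreasing integrable function $D:(0,\infty)\to[0,\infty)$ such that $R$ attains its maximum at some $p^m$, $D$ is continuous on $(0,p^m]$ and continuously differentiable on $(0,p^m)$, and $R'>0$ on $(0,p^m)$. On this interval the elasticity $\varepsilon(p)=-pD'(p)/D(p)$ lies in $[0,1)$. Dividing $D$ and $s$ by the same constant, we set $R(p^m)=1$. A price $p\leq p^m$ can then be identified with the profit $x=R(p)\in(0,1]$.\footnote{The use of normalized profit in place of price is known. It is developed for models with consideration sets by Albrecht and Whitmeyer (2026), who also give earlier references. Here it does not remove demand from the problem, because demand also governs the decision to search.} The surplus which a buyer loses when the price rises from $0$ to $p$ is
$$L(x)=\int_0^{p}D(q)\,dq,\qquad\text{with}\qquad L'(x)=\frac{1}{1-\varepsilon(p)}.$$
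We assume $0<s<\bar s:=L(1)$, since for larger $s$ search never constrains prices. Unit demand with valuation $v$ is the case $p^m=v$, $L(x)=x$.

The symmetric equilibria of the one-shot game have the following form (Stahl, 1989). Firms draw prices from an atomless distribution $F$ on an interval, and non-shoppers buy from the first firm they visit. Let $x$ be the profit per buyer at the highest price, and put $t=N\lambda/(1-\lambda)$. Indifference among prices requires that the price with $1-F(p)=y$ satisfy $R(p)=x/(1+ty^{N-1})$. The gain from one more search at the highest price is therefore
\begin{equation}\label{Phi}
\Phi(x,t)=\int_0^1\left[L(x)-L\left(\frac{x}{1+ty^{N-1}}\right)\right]dy .
\end{equation}
In equilibrium either $x<1$ and $\Phi(x,t)=s$, so that the reservation price binds, or $x=1$ and $\Phi(1,t)\leq s$. Conversely, each such $x$ gives an equilibrium.

We call demand \textit{regular} if $xL'(x)=R(p)^2/(pR'(p))$ is strictly increasing. This is the kind of condition under which Stahl obtains uniqueness, and it holds whenever the elasticity is nondecreasing. By \eqref{Phi} it implies $\partial\Phi/\partial x>0$, so the equilibrium is indeed unique. We do not assume regularity unless we say so. If there are several equilibria, the cartel reverts to the least profitable one. Thus $x^*$ denotes the smallest root of $\Phi(x,t)=s$ in $(0,1)$, and $x^*=1$ if there is none.

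As in the earlier papers, buyers anticipate the prices of the phase being played, so that a firm which undercuts the cartel gains only the shoppers. The collusive, deviation and punishment profits are $\pi^c=1/N$, $\pi^d=\lambda+(1-\lambda)/N$ and $\pi^*=(1-\lambda)x^*/N$. The critical discount factor is
\begin{equation}\label{delta}
\delta^*=\frac{\pi^d-\pi^c}{\pi^d-\pi^*}=\frac{N-1}{N}\cdot\frac{t}{t+1-x^*}.
\end{equation}
There is a threshold $\hat\lambda\in(0,1)$ below which $x^*=1$ and $\delta^*=(N-1)/N$, and above which $x^*<1$ (see Proposition \ref{reduction}). We say that $\delta^*$ is \textit{U-shaped} if, for some $\widetilde\lambda\in(\hat\lambda,1)$, it is strictly decreasing on $(\hat\lambda,\widetilde\lambda]$ and strictly increasing on $[\widetilde\lambda,1)$. In these terms, De Tullio and Puleio show that under unit demand $\delta^*$ is U-shaped for all $N$ and $s$.

\section{The case of a general demand}

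In this section we give a condition on demand under which the U-shape persists, and we examine how far it can be relaxed. Index the prices in $(0,p^m)$ by $z=(1-x)/x\in(0,\infty)$, which decreases as the price rises, and define
\begin{equation}\label{W}
W(z)=x(1-x)L'(x)=\frac{x(1-x)}{1-\varepsilon(p)},\qquad V(z)=\frac1{W(z)}.
\end{equation}
These positive continuous functions depend on demand alone. For $\theta\in[0,1]$ and $z<\zeta$ let
$$Q_\theta(z,\zeta)=\frac{V(z)-V(\zeta)}{(\zeta-z)^\theta}.$$

\noindent\textbf{Condition $K(\theta)$.} \textit{The function $W$ is single-peaked, that is, strictly increasing on some interval $(0,z_0]$ and strictly decreasing on $[z_0,\infty)$. Moreover, for every $\zeta\leq z_0$, the function $z\mapsto Q_\theta(z,\zeta)$ is nonincreasing on $(0,\zeta)$.}
\medskip

We call $\theta$ the order of the condition. $K(0)$ says only that $W$ is single-peaked, and $K(1)$ adds that $V$ is convex on $(0,z_0]$. Since $Q_{\theta'}=Q_\theta\cdot(\zeta-z)^{\theta-\theta'}$, condition $K(\theta)$ implies $K(\theta')$ for $\theta'<\theta$. The relevant order for $N$ firms is
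$$\theta_N=\frac{N-2}{N-1}.$$

\begin{theorem}\label{main}
Let $N\geq2$.
\begin{enumerate}
\item[(i)] If demand satisfies $K(\theta_N)$, then $\delta^*$ is U-shaped for every $s\in(0,\bar s)$.
\item[(ii)] Under the same condition, the minimizer $\widetilde\lambda$ and the minimum of $\delta^*$ are strictly increasing in $s$. The interval of punishment prices at $\widetilde\lambda$ grows with $s$, in the sense of inclusion, and always contains in its interior the price at which $W$ peaks.
\item[(iii)] Condition $K(1)$, and hence (i) and (ii) for all $N$, holds for unit demand, for every logit demand $D(p)=1/(1+e^{\gamma p-\mu})$, and for every demand
$$D(p)=(1-\rho\gamma p)_+^{1/\rho},\qquad \rho>-1,$$
read as $e^{-\gamma p}$ when $\rho=0$. Here $\gamma>0$ and $\mu\in\mathbb R$.
\end{enumerate}
\end{theorem}

The last family is the constant pass-through class of Bulow and Pfleiderer (1983). It contains linear demand ($\rho=1$) and, for $-1<\rho<0$, the demands with constant elasticity above one in the gross price and a positive marginal cost.

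\begin{theorem}\label{sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $N\geq2$ and let demand be regular. If $\delta^*$ is U-shaped for every $s\in(0,\bar s)$, then $W$ is single-peaked. For $N=2$ the two properties are therefore equivalent.
\item[(ii)] For every $n$ there is a regular demand, smooth and concave where it is positive, with the following property: for each $N\geq2$ and all sufficiently small $s$, $\delta^*$ has at least $n$ local minima in $(\hat\lambda,1)$, separated by higher values.
\item[(iii)] Let $N\geq3$ and $0\leq\theta<\theta_N$. There are a demand satisfying $K(\theta)$ and a search cost $s\in(0,\bar s)$ for which $\delta^*$ is not U-shaped. If $\theta<\frac{(N-2)^2}{N(N-1)}$, this demand can be chosen regular.
\end{enumerate}
\end{theorem}

Thus $\theta_N$ is the lowest order for which Theorem \ref{main}(i) is true. Even among regular demands, single-peakedness suffices only in a duopoly, and no order below $1$ works for all $N$ at once. For $N\geq3$ we do not claim that $K(\theta_N)$ is necessary for each individual demand.

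\subsection{Reducing the problem to an inequality}

By \eqref{delta}, $\delta^*$ is an increasing function of $t/(1-x^*)$. We therefore replace the variables $(x,t)$ with
$$z=\frac{1-x}{x},\qquad c=\frac{t}{1-x},\qquad\text{so that}\qquad t=\frac{cz}{1+z}.$$
The advantage comes from the identity
\begin{equation}\label{identity}
\frac{x}{1+ty^{N-1}}=\frac{1}{1+z(1+cy^{N-1})}.
\end{equation}
It shows that, for fixed $c$, a change in the highest price merely rescales the distribution of the index of prices, whose support is $[z,(1+c)z]$.

Since $\frac{d}{dz}L\big(\frac1{1+z}\big)=-W(z)/z$, we have
\begin{equation}\label{mass}
\int_0^\infty W(\zeta)\frac{d\zeta}{\zeta}=\bar s<\infty .
\end{equation}
In particular, the positive function $W$ cannot be monotone. By \eqref{identity}, the gain from search $\Phi(x,t)$ equals
\begin{equation}\label{Psi}
\Psi(z,c)=\int_0^1\int_z^{z(1+cy^{N-1})}W(\zeta)\frac{d\zeta}{\zeta}\,dy .
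\end{equation}
This function is continuously differentiable, takes values in $(0,\bar s)$, and satisfies $\partial\Psi/\partial c>0$ and
\begin{equation}\label{Gamma}
\Gamma(z,c):=z\frac{\partial\Psi}{\partial z}=\int_0^1W\big(z(1+cy^{N-1})\big)\,dy-W(z).
\end{equation}
By \eqref{mass}, for fixed $c$ it tends to $0$ as $z\to0$ and as $z\to\infty$.

\begin{proposition}\label{reduction}
Fix $s\in(0,\bar s)$ and define $z_s$ by $L(1/(1+z_s))=s$.
\begin{enumerate}
\item[(a)] The equation $\Psi(z,c)=s$ has a solution $c$ exactly when $z<z_s$. The solution $C(z)$ is unique, is continuously differentiable, and tends to $\infty$ at both ends of $(0,z_s)$. The sign of $C'(z)$ is that of $-\Gamma(z,C(z))$.
\item[(b)] Let $T(z)=zC(z)/(1+z)$ and $\hat t=\inf T$. Then $\hat t>0$, and $x^*=1$ for $t<\hat t$. For $t>\hat t$ we have $x^*=1/(1+z^*(t))$, where $z^*(t)=\max\{z:T(z)\leq t\}$ is strictly increasing and satisfies $T(z^*(t))=t$. Moreover,
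\begin{equation}\label{deltaC}
\delta^*=\frac{N-1}{N}\cdot\frac{C(z^*(t))}{1+C(z^*(t))}.
\end{equation}
\item[(c)] If demand is regular, $z^*$ is an increasing homeomorphism of $(\hat t,\infty)$ onto $(0,z_s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) As $c$ goes from $0$ to $\infty$, $\Psi(z,c)$ increases strictly from $0$ to $L(1/(1+z))$. This gives existence and uniqueness. The implicit function theorem gives $C'=-\Gamma/(z\,\partial\Psi/\partial c)$. For each fixed $c$ we have $\Psi(z,c)<s$ when $z$ is near $0$ or near $z_s$, and there $C(z)>c$.

(b) The number $x=1/(1+z)$ solves $\Phi(x,t)=s$ if and only if $z<z_s$ and $T(z)=t$. In that case $s\leq L(x)-L(x/(1+t))$, so the uniform continuity of $L$ gives $\hat t>0$. For $t<\hat t$ there is no solution. Let $t>\hat t$. As $T$ is continuous and tends to $\infty$ at $z_s$, the maximum defining $z^*(t)$ exists and is the largest solution of $T(z)=t$. It corresponds to the smallest $x$. The map $z^*$ is nondecreasing and injective, and \eqref{deltaC} follows from \eqref{delta}.

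(c) Under regularity $\Phi(\cdot,t)$ is injective for each $t$, hence so is $T$. Being continuous and unbounded above near $z_s$, $T$ is strictly increasing, and $z^*$ is its inverse.
\end{proof}

The threshold of the Introduction is $\hat\lambda=\hat t/(N+\hat t)$. It remains to study the sign of $\Gamma$. Put $b=(1+c)z$ and substitute $\zeta=z+(b-z)y^{N-1}$ in \eqref{Gamma}. Since $W(\zeta)-W(z)=W(z)W(\zeta)(V(z)-V(\zeta))$, we obtain
\begin{equation}\label{M}
\Gamma(z,c)=\frac{W(z)\,M(z,b)}{(N-1)(b-z)^{1/(N-1)}},\qquad M(z,b):=\int_z^bW(\zeta)\,Q_{\theta_N}(z,\zeta)\,d\zeta .
\end{equation}
Our task is to show that, once $M$ is nonpositive, it is negative at all larger arguments.\footnote{In the variable $\log z$, \eqref{Psi} is a convolution of $W$ with the reflection of the kernel $1-((e^u-1)/c)^{1/(N-1)}$, $0\leq u\leq\log(1+c)$. For $N=2$ this kernel is log-concave, and the unimodality of $\Psi(\cdot,c)$ is an instance of the theorem of Ibragimov (1956) that convolution with a log-concave density preserves unimodality. For $N\geq3$ the kernel is not log-concave. The proof below does not use that theorem.}

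\subsection{Proving the inequality}

\begin{proposition}\label{key}
Assume $K(\theta_N)$, and let $0<z<b$ satisfy $M(z,b)\leq0$. Then $M(z',b')<0$ whenever $z\leq z'<b'$ and $b<b'$.
\end{proposition}

\begin{proof}
Write $\theta=\theta_N$ and $Q=Q_\theta$. If $z'\geq z_0$, the integrand of $M(z',b')$ is negative. So let $z\leq z'<z_0$.

We first observe that
\begin{equation}\label{Qmono}
Q(z',\zeta)\leq Q(z,\zeta)\qquad\text{for every }\zeta>z'.
\end{equation}
For $\zeta\leq z_0$ this is the hypothesis. For $\zeta>z_0$ write
$$Q(z,\zeta)=Q(z,z_0)\left(\frac{z_0-z}{\zeta-z}\right)^{\theta}-\frac{V(\zeta)-V(z_0)}{(\zeta-z)^\theta}.$$
As a function of $z\in(0,z_0)$, the first term is a product of two positive nonincreasing factors, and the fraction which is subtracted is nondecreasing. This proves \eqref{Qmono}.

Now $Q(z,\zeta)>0$ for $\zeta\in(z,z_0]$. Since $M(z,b)\leq0$, there must be a point of $(z_0,b)$ at which $V$ exceeds $V(z)$. As $V$ increases beyond $z_0$, it follows that $Q(z,\zeta)<0$ for all $\zeta\geq b$. Using first \eqref{Qmono} and then these two signs,
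$$M(z',b')\leq\int_{z'}^{b'}W(\zeta)Q(z,\zeta)\,d\zeta\leq M(z,b')<M(z,b)\leq0 ,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
By \eqref{M} and Proposition \ref{key}, $\Gamma(z,c)\leq0$ implies $\Gamma(z',c)<0$ for all $z'>z$. Hence, if $\Gamma(\cdot,c)$ vanishes at a point, it is positive to the left of it and negative to the right, and that point is the unique maximizer of $\Psi(\cdot,c)$.

Let $z_1$ be any critical point of $C$, and let $c_1=C(z_1)$. Then $\Gamma(z_1,c_1)=0$, so $\Psi(z,c_1)<\Psi(z_1,c_1)=s$ for $z\neq z_1$. This means that $C(z)>c_1$ for every other $z\in(0,z_s)$. Thus $C$ has at most one critical point. As it tends to $\infty$ at both ends, it has exactly one, $\widetilde z$, with $C'<0$ on $(0,\widetilde z)$ and $C'>0$ on $(\widetilde z,z_s)$.

It follows that $T'>0$ on $[\widetilde z,z_s)$. Therefore $\widetilde t:=T(\widetilde z)$ exceeds $\hat t$, and $z^*(\widetilde t)=\widetilde z$. Since $z^*$ is strictly increasing, \eqref{deltaC} shows that $\delta^*$ is U-shaped, with $\widetilde\lambda=\widetilde t/(N+\widetilde t)$.
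\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $s_1<s_2$. Denote by $z_i$ and $c_i$ the minimizer and the minimum of $C$ when $s=s_i$, and let $b_i=(1+c_i)z_i$. We have just seen that $s_i=\max_z\Psi(z,c_i)$. Hence $c_1<c_2$, and the minimum of $\delta^*$ increases.

We also have $M(z_i,b_i)=0$, which forces $z_i<z_0<b_i$. If $z_2\geq z_1$, then $b_2>b_1$, contradicting Proposition \ref{key}. So $z_2<z_1$. The same proposition, with the roles of the two pairs exchanged, now excludes $b_1>b_2$. Thus $[z_1,b_1]\subsetneq[z_2,b_2]$, and these are the intervals of punishment prices in the index $z$. Finally $1+\widetilde t_i=(1+b_i)/(1+z_i)$, so $\widetilde t_1<\widetilde t_2$.
\end{proof}

\subsection{Verifying the condition}

Let $e(x)$ be the elasticity at the price $p<p^m$ with $R(p)=x$.

\begin{proposition}\label{third}
If $e$ is three times differentiable and $e'''\geq0$ on $(0,1)$, then $K(1)$ holds.
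\end{proposition}

\begin{proof}
Write $V(z)=J(x)/x$ with $J=(1-e)/(1-x)$. From $dx/dz=-x^2$ we get $V'=J-xJ'$ and $V''=x^3J''=B(x)/z^3$, where
$$B(x)=2(1-e(x))-2(1-x)e'(x)-(1-x)^2e''(x).$$
For $x<\xi<1$, Taylor's formula gives
$$1>e(\xi)\geq e(x)+(\xi-x)e'(x)+\tfrac12(\xi-x)^2e''(x).$$
Letting $\xi\to1$ we find $B\geq0$. Also $B'=-(1-x)^2e'''\leq0$. If $B$ vanished at a point, it would therefore vanish from there up to $1$. Then $V$ would be affine, hence bounded, near $z=0$, contradicting \eqref{mass}. So $V$ is strictly convex. As it is not monotone, it first decreases and then increases strictly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Under unit demand $e=0$. In the other cases let $h=-D'/D$, so that $\varepsilon=ph$. The elasticity increases strictly and crosses $1$, so the standing assumptions hold. On $(0,p^m)$ put
$$\alpha=-\frac{R''}{R'}=h+\frac{\varepsilon'}{1-\varepsilon},\qquad\text{so that}\qquad \alpha'=h'+\frac{\varepsilon''}{1-\varepsilon}+\frac{(\varepsilon')^2}{(1-\varepsilon)^2}.$$
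Applying $d/dx=(1/R')\,d/dp$ three times gives
\begin{equation}\label{e3}
(R')^3e'''=\varepsilon'''+3\alpha\varepsilon''+(\alpha'+2\alpha^2)\varepsilon' .
\end{equation}

In the constant pass-through class $h'=\rho h^2$. Hence $\varepsilon'=h(1+\rho\varepsilon)>0$, $\varepsilon''=2\rho h\varepsilon'$ and $\varepsilon'''=6\rho^2h^2\varepsilon'$. With $r=(1+\rho\varepsilon)/(1-\varepsilon)\geq1$ we have $\alpha=h(1+r)$ and $\alpha'=h^2(\rho+2\rho r+r^2)$. The right side of \eqref{e3} equals
$$h^2\varepsilon'\left[3(r-1)^2+(8\rho+10)(r-1)+3(\rho+1)(2\rho+3)\right],$$
which is positive for $\rho>-1$.

For logit demand we may rescale prices so that $\gamma=1$. Then $h\in(0,1)$ and $h'=h(1-h)$, whence
$$\varepsilon'=h+\varepsilon(1-h)\geq h,\qquad \varepsilon''=(1-h)\left[2h(1-\varepsilon)+\varepsilon\right]>0 .$$
So $\alpha\geq2h$ and $\alpha'>0$, and the right side of \eqref{e3} is at least
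$$\varepsilon'''+6h\varepsilon''=(1-h)\left[3h+\varepsilon+6h^2(1-\varepsilon)\right]>0 .$$
In each case Proposition \ref{third} applies.
\end{proof}

Under unit demand, for example, $V(z)=z+2+1/z$ and $z_0=1$. So in the model of De Tullio and Puleio the punishment prices at $\widetilde\lambda$ lie on both sides of $v/2$, for all $N$ and $s$.

\subsection{Showing that a single peak is necessary}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
By Proposition \ref{reduction}(b) and (c), for every $s$ the function $C$ takes each value at most twice. Equivalently, for every $c$ the function $\Psi(\cdot,c)$ takes each value at most twice. This function is positive and continuous, and tends to $0$ at both ends. It must then be quasi-concave: if its value at some point were lower than its values at a point on each side, it would take some value four times.

By \eqref{Psi}, $N\Psi(z,c)/c\to W(z)$ as $c\to0$, so $W$ is quasi-concave too. It is not constant on any interval, since otherwise, by \eqref{Gamma}, $\Psi(\cdot,c)$ would be constant on an interval for small $c$. As $W$ is continuous and not monotone, it is single-peaked. For $N=2$ the converse is Theorem \ref{main}(i), because $\theta_2=0$.
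\end{proof}

A slight bending of a linear demand is enough to create many peaks.

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
Fix $\frac12<p_1<q_1<\dots<p_n<q_n<1$. Take a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,-1]$, $\varphi'=1$ on $[1,\infty)$ and $\varphi''(0)>0$. For small $\eta>0$ consider, before normalization,
$$D(p)=\Big(2-p-\eta^3\sum_{j=1}^n\varphi\big((p-p_j)/\eta^2\big)\Big)_+ .$$
Where it is positive, $D$ is smooth, strictly decreasing and concave. Its elasticity is therefore increasing, and it is a regular demand. As $\eta\to0$, $D$ and $D'$ converge uniformly on $(0,3/2]$ to $2-p$ and $-1$, and both $p^m$ and $R(p^m)$ tend to $1$. Moreover $D''(p_j)\to-\infty$, while $D''(q_j)=0$ for small $\eta$.

Let $w(p)$ be $W$ regarded as a function of the price. Then
$$\frac{w'}{w}=\frac{R'}{R}-\frac{R'}{R(p^m)-R}+\frac{1}{1-\varepsilon}\left[-\frac{D'}{D}+p\Big(\frac{D'}{D}\Big)^2-\frac{pD''}{D}\right].$$
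For the limiting linear demand $w(p)=\frac12p(1-p)(2-p)^2$, which has a negative derivative on $(\frac12,1)$. We can thus fix $\eta$ so that $w'(p_j)>0>w'(q_j)$ for all $j$. In the index $z$, this gives $n$ disjoint compact intervals, with $W'>0$ at each left endpoint and $W'<0$ at each right endpoint.

Fix $N$. As $s\to0$ we have $z_s\to\infty$, and $C(z)\to0$ at each of the $2n$ endpoints. By \eqref{Gamma}, $\Gamma(z,c)/c\to zW'(z)/N$ as $c\to0$. So for small $s$ the derivative $C'$ is negative at each left endpoint and positive at each right endpoint. On each interval the minimum of $C$ is then interior, and lower than both endpoint values. Proposition \ref{reduction}(b) and (c) transfer these minima to $\delta^*$.
\end{proof}

\subsection{Showing that the order cannot be lowered}

The last examples are easier to describe through $W$ than through $D$. The next proposition allows us to do so.

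\begin{proposition}\label{realize}
Let $W$ be continuous on $(0,\infty)$, with $W(z)\geq z/(1+z)^2$ and $\int_0^\infty W(z)\,dz/z<\infty$. Then $W$ arises from a demand through \eqref{W}.
\end{proposition}

\begin{proof}
The function $\ell(x)=W\big(\frac{1-x}{x}\big)/(x(1-x))$ is continuous, integrable on $(0,1)$, and at least $1$. So $P(x)=\exp\big(-\int_x^1\ell(\xi)\,d\xi/\xi\big)$ is an increasing bijection of $(0,1]$, with a positive continuous derivative on $(0,1)$. Set $D=0$ above $1$, and
$$D(P(x))=\frac{x}{P(x)}=\exp\int_x^1\frac{\ell(\xi)-1}{\xi}\,d\xi .$$
Then $D$ is nonincreasing, $R(P(x))=x$, and $D(P(x))P'(x)=\ell(x)$. Hence $D$ is a demand with $p^m=1$ and $L'=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(iii)]
Since $K(\theta)$ becomes stronger as $\theta$ grows, we may assume $\theta>0$.

\textit{Step 1: the central part of $W$.} We look for $k,c>0$, a point $z_0\in(1,1+c)$, and a positive, continuous, piecewise $C^1$ function $W$ on $[1,1+c]$. It must equal $1/(1-k(z-1))$ on $[1,z_0]$, decrease strictly on $[z_0,1+c]$, and satisfy
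\begin{equation}\label{target}
\Gamma(1,c)=0,\qquad \Lambda:=\int_0^1(1+cy^{N-1})\,W'(1+cy^{N-1})\,dy>\theta k .
\end{equation}
Put $g(y)=W(1+cy^{N-1})-1$ and $z_0=1+c\beta^{N-1}$, with $\beta\in(0,1)$ and $kc\beta^{N-1}<1$. The first requirement in \eqref{target} reads $\int_0^1g=0$. When it holds, integration by parts gives
\begin{equation}\label{parts}
(N-1)c\Lambda=\int_0^1(y^{2-N}+cy)g'(y)\,dy=(1+c)g(1)+(N-2)\int_0^1\frac{g(y)}{y^{N-1}}\,dy .
\end{equation}
There is no boundary term at $0$, because $g(y)=O(y^{N-1})$.

For the moment allow a jump, and let $g=-d$ on $(\beta,1]$ with $0<d<1$. The requirement $\int_0^1g=0$ becomes
\begin{equation}\label{balance}
(1-\beta)d=\int_0^\beta\frac{kcy^{N-1}}{1-kcy^{N-1}}\,dy .
\end{equation}
On $[0,\beta]$ we have $g/y^{N-1}=kc(1+g)$. So the last member of \eqref{parts}, divided by $(N-1)kc$, equals
\begin{equation}\label{ratio}
\theta_N\big[\beta+(1-\beta)d\big]-\frac{d\,(c+\beta^{2-N})}{(N-1)kc}.
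\end{equation}
We make this number larger than $\theta$ in one of two ways.

(A) Let $c=1$, fix $d\in(\theta/\theta_N,1)$, and let $k\to\infty$. Equation \eqref{balance} has a solution $\beta\in(0,k^{-1/(N-1)})$, because its right side diverges at the upper end of this interval. In particular $\beta\to0$. For large $k$ we have $k\beta^{N-1}\geq\frac12$, since otherwise \eqref{balance} would give $(1-\beta)d\leq\beta$. Hence $\beta^{2-N}\leq(2k)^{\theta_N}=o(k)$, and \eqref{ratio} tends to $\theta_Nd>\theta$.

(B) If $\theta<\frac{(N-2)^2}{N(N-1)}$, let instead $k=\frac14$ and $\beta=\theta_N$, define $d$ by \eqref{balance}, and let $c\to0$. Then $d/(kc)\to(N-1)\theta_N^N/N$, so $d\to0$, and \eqref{ratio} tends to $\theta_N^2(1-\frac1N)=\frac{(N-2)^2}{N(N-1)}>\theta$.

Fix parameters for which \eqref{ratio} exceeds $\theta$. To remove the jump, replace $g$ on $[\beta,1]$ with the piecewise linear function which takes the values $g(\beta)$, $-d_j+1/j$ and $-d_j$ at $\beta$, $\beta+1/j$ and $1$, where $d_j$ is determined by $\int_0^1g=0$. As $j\to\infty$ we have $d_j\to d$, and the last member of \eqref{parts} converges to its previous value. For large $j$ the new piece is strictly decreasing and larger than $-1$, and \eqref{target} holds.

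\textit{Step 2: a family of demands.} For $z>1+c$ let $W(z)=(1+c)W(1+c)/z$. For each $u\in[\frac12,1]$ extend $V=1/W$ continuously to $(0,1)$ by
$$V_u'(z)=\begin{cases}-k/z^2,&0<z<\frac12,\\ -\theta k,&\frac12<z<u,\\ -k,&u<z<1,\end{cases}$$
and let $W_u=1/V_u$. Each $W_u$ has a single peak at $z_0$. Away from the break points, $-V_u'(z)\geq-\theta V_u'(\xi)$ whenever $z<\xi<z_0$. Averaging over $\xi\in(z,\zeta)$, with $\zeta\leq z_0$, gives
$$(\zeta-z)^\theta\,\frac{\partial Q_\theta}{\partial z}=V_u'(z)+\theta\,\frac{V_u(z)-V_u(\zeta)}{\zeta-z}\leq0 .$$
So $W_u$ satisfies $K(\theta)$. The function $V_{1/2}$ is convex on $(0,z_0]$, so $W_{1/2}$ satisfies $K(1)$.

The ratio of $W_u(z)$ to $z/(1+z)^2$ lies between two positive constants which do not depend on $u$. By Proposition \ref{realize}, after multiplication by one large constant all the $W_u$ arise from demands. This constant only rescales $\Psi$, $\Gamma$ and $s$, and we omit it.

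In case (B), with $c$ small, these demands are regular. Indeed $xL'(x)=(1+z)/(zV_u(z))$, so it suffices to check that $V_u+z(1+z)V_u'>0$ away from the break points. For $z>z_0$ this is clear. On $(\frac12,z_0)$ the expression is at least $1-\frac c4-\frac14(1+c)(2+c)>0$. On $(0,\frac12)$ it equals $V_u(\frac12)-\frac34>0$.

\textit{Step 3: a local minimum which is not global.} Subscripts now indicate the value of $u$. Let $s=\Psi_u(1,c)$, which does not depend on $u$. The function $W_1$ is locally Lipschitz and has left derivative $\theta k$ at $1$. By dominated convergence, $\Gamma_1(\cdot,c)$ has left derivative $\Lambda-\theta k>0$ at $1$, where it vanishes. It is therefore negative just to the left of $1$, and $\Psi_1(z_1,c)>s$ for some $z_1<1$. By continuity we can fix $u\in(\frac12,1)$ with $\Psi_u(z_1,c)>s$, that is, $C_u(z_1)<c$. We claim that this demand and this $s$ have the required property.

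The functions $W_u$ and $W_{1/2}$ agree on $[u,\infty)$. So they have the same $z_s>1$, and the same $C$ and $T$ on $[u,z_s)$. For $W_{1/2}$ the proof of Theorem \ref{main}(i) applies, and $\widetilde z=1$ because $C(1)=c$ and $\Gamma(1,c)=0$. In particular $T'>0$ on $[u',z_s)$ for some $u'\in(u,1)$. For $t>T(u')$ the two demands therefore have the same $z^*(t)$ and the same $\delta^*$. Hence, for $W_u$ too, $\delta^*$ has a local minimum at $t=T(1)>\hat t$, where $C_u(z^*(t))=c$.

On the other hand, for $t>T_u(z_1)$ we have $z^*(t)\geq z_1$, and so
$$C_u(z^*(t))=t\left(1+\frac1{z^*(t)}\right)\leq t\left(1+\frac1{z_1}\right).$$
As $t$ decreases to $T_u(z_1)$, the right side tends to $C_u(z_1)<c$. By \eqref{deltaC} the local minimum is not global, and $\delta^*$ is not U-shaped.
\end{proof}

\section*{References}
\noindent
\textbf{Albrecht, B.C. and Whitmeyer, M. (2026)}: \textit{Pass-through with Price Dispersion}, arXiv:2601.17964.\\
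\textbf{Bulow, J. and Pfleiderer, P. (1983)}: \textit{A Note on the Effect of Cost Changes on Prices}, Journal of Political Economy 91, 182-185.\\
\textbf{De Tullio, J. and Puleio, G. (2021)}: \textit{Sustainability of Collusion and Market Transparency in a Sequential Search Market: a Generalization}, arXiv:2105.02094. Published in Economia Aziendale Online 14(1), 2023, 1-14.\\
\textbf{Ibragimov, I.A. (1956)}: \textit{On the Composition of Unimodal Distributions}, Theory of Probability and its Applications 1, 255-260.\\
\textbf{Janssen, M., Moraga-Gonz\'alez, J.L. and Wildenbeest, M. (2005)}: \textit{Truly Costly Sequential Search and Oligopolistic Pricing}, International Journal of Industrial Organization 23, 451-466.\\
\textbf{Petrikaite, V. (2016)}: \textit{Collusion with Costly Consumer Search}, International Journal of Industrial Organization 44, 1-10.\\
\textbf{Stahl, D.O. (1989)}: \textit{Oligopolistic Pricing with Sequential Consumer Search}, American Economic Review 79, 700-712.

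\end{document}
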